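\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cA{\mathcal{A}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\Uad{\mathcal{U}_{ad}}
\def\e{\mathbf{e}}
\def\d{\,\mathrm{d}}
\def\Re{\operatorname{Re}}

\title[Convergence thresholds for Galerkin--Koornwinder approximations]{Galerkin--Koornwinder approximations for the optimal control of scalar delay equations: sharp thresholds for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Galerkin--Koornwinder (GK) approximations of delay differential equations have been expected to converge also when the nonlinearity involves the discrete delay. We determine how far this is true for scalar equations with one delay and bounded additive controls. If the exact controlled solutions stay bounded, the GK trajectories and value functions converge for every locally Lipschitz nonlinearity and every initial history in $C^{1/2}$. The exponent $1/2$ cannot be lowered. For a polynomial nonlinearity of degree $p$ in the delayed value, the trajectories converge for all histories in $C^\alpha$ if and only if $p\le2$ or $\alpha>1/2-1/p$. For $\dot m=-m(t-\tau)^3+u$ with $|u|\le1$, a quadratic cost and a generic continuous history, the GK optimal costs are dense in $[0,\infty)$. If the horizon is at most $\tau$, the GK optimal controls moreover accumulate at every admissible control. The cause is a focusing of high frequencies by the GK dynamics, which amplifies bounded histories by a factor of exact order $\sqrt N$ in dimension $N$.
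\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Delay differential equations (DDEs) model systems that respond to their own past, such as populations with a maturation time or climate oscillators driven by travelling waves. In many of these models the delayed value $m(t-\tau)$ enters nonlinearly. The state of a DDE is a whole history segment, and the usual phase space is $C([-\tau,0])$ \cite{HVL}. Optimal control problems for DDEs are thus infinite-dimensional, and are commonly solved on approximating systems of ordinary differential equations.

Such systems have been built from step functions \cite{BB}, splines \cite{BK} and Legendre polynomials \cite{IT}. Discrete delays in the nonlinear term were treated for spline and related schemes in \cite{Kap,Lamm}, under Lipschitz-type conditions. The Galerkin--Koornwinder (GK) scheme was introduced in \cite{CGLW}, with convergence proofs for nonlinearities that depend on the current state and on distributed delays. Chekroun, Kr\"oner and Liu \cite{CKL18} combined it with the theory of \cite{CKL17} and estimated the errors in the value function and the optimal control. Their estimates require a nonlinearity that is locally Lipschitz on $L^2\times\R$, which excludes a nonlinear dependence on $m(t-\tau)$. At the end of \cite[Sect.~2.2]{CKL18} they state the expectation that the GK systems converge in that case too. The scheme is used for such equations, for instance the Wright equation in \cite{CKL18} and $\dot m=am(t-\tau)-bm(t-\tau)^3$ in \cite{CGLW}; see also \cite{CL}.

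In this article we find the range in which this expectation is correct, for scalar DDEs with one delay and bounded additive controls. Suppose that the exact controlled solutions are bounded. Then the GK trajectories and value functions converge for every locally Lipschitz nonlinearity when the history is in $C^{1/2}$. If the nonlinearity grows at most like the power $p\ge2$ of the delayed value, a modulus of continuity $o(\delta^{1/2-1/p})$ is enough; see Theorem~\ref{thm:conv}.

Our main result, Theorem~\ref{thm:div}, shows that $o$ cannot be replaced by $O$, and describes what happens instead. It concerns equations that are linear except for a polynomial of degree $p\ge3$ in the delayed value. At the H\"older exponent $1/2-1/p$, for generic histories, a subsequence of the GK systems converges to the DDE with a \emph{spurious Dirac impulse}. Below that exponent, and for odd $p$, the DDE with \emph{any integrable forcing} is such a limit. For general polynomial nonlinearities we obtain a necessary and sufficient condition for convergence (Corollary~\ref{cor:iff}).

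The threshold $1/2$ is familiar from Legendre series, whose Lebesgue constants grow like $\sqrt N$ \cite{Sz}. The failure found here has a different source. Our construction uses polynomial histories of degree less than $\epsilon N$, with $\epsilon$ arbitrarily small, which the scheme represents exactly. Their high frequencies are then delayed by the GK system by a frequency-dependent amount, and can be made to arrive together. The underlying ideas have precedents. The exponent $|1/2-1/p|$ governs the $L^p$ instability of dispersive difference schemes \cite{BTW}, and the focusing of short waves is the mechanism of dispersive blow-up \cite{BS}. Rational transfer functions of the kind computed below are known for tau methods; see \cite{PM}. To our knowledge, neither the thresholds nor the description of the limits was known for the GK scheme.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:lin} contains sharp estimates for a linear GK system. The convergence and divergence theorems are proved in Sect.~\ref{sec:nonlin}. In Sect.~\ref{sec:app} they are applied to the amplitude reduction problem of \cite{CKL18}, for a cubic equation and for the Wright equation. Section~\ref{sec:concl} records some limitations.

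\section{Optimal control of DDEs: setting and GK systems}\label{sec:setting}

We consider on $[0,T]$ the controlled equation
\begin{equation}\label{dde}
\dot m(t)=F\Big(m(t),\,m(t-\tau),\int_{t-\tau}^t m(s)\d s\Big)+u(t),\qquad m|_{[-\tau,0]}=\phi\in C([-\tau,0]).
\end{equation}
The function $F=F(m,z,I)$ is locally Lipschitz on $\R^3$ and includes the linear terms. The set $\Uad$ of admissible controls consists of the measurable functions from $[0,T]$ to a nonempty compact set $U\subset\R$. The GK scheme commutes with rescaling of time, so we take $\tau=2$ in all computations.

\subsection{The DDE as an evolution equation}

Let $\cH=L^2(-2,0)\times\R$, with elements $y=(y^D,y^S)$ and norm
\[
\|y\|^2=\tfrac12\int_{-2}^0|y^D|^2\d\theta+|y^S|^2 .
\]
A continuous function $q$ is identified with $(q,q(0))$. We set
\[
\e=(0,1),\qquad \cA q=(q',-q(0))\ \ (q\in H^1),\qquad f(y,z)=y^S+F\Big(y^S,z,\int_{-2}^0y^D\Big).
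\]
With $m_t(\theta)=m(t+\theta)$, $y(t)=(m_t,m(t))$ and $z(t)=m(t-2)$, Eq.~\eqref{dde} reads $\dot y=\cA y+(f(y,z)+u)\e$.

The operator $\cA$ generates the contraction semigroup $S(t)$ of the equation $\dot m=-m$. Let $Zx$ be the delayed value of the solution of that equation starting from $x\in\cH$. Thus $Zx(t)=x^D(t-2)$ for $0\le t<2$, and $Zx(t)=x^Se^{2-t}$ for $t\ge2$. Put $h=Z\e$.

Given a finite signed measure $\nu$ on $(0,T)$, a superscript $\nu$ refers to Eq.~\eqref{dde} with the extra forcing $\nu$. For example, $\nu=a\delta_{t_0}$ makes $m$ jump by $a$ at time $t_0$. Variation of constants gives
\begin{equation}\label{voc}
y^\nu=S(\cdot)\phi+S(\cdot)\e*\big(f(y^\nu,z^\nu)+u+\nu\big),\qquad z^\nu=Z\phi+h*\big(f(y^\nu,z^\nu)+u+\nu\big).
\end{equation}

\subsection{GK approximation of the optimal control problem}

The first $N$ Koornwinder polynomials span the space $\cH_N\subset\cH$ of polynomials of degree less than $N$. Let $\Pi_N$ be the orthogonal projector onto $\cH_N$, and let $A_N=\Pi_N\cA|_{\cH_N}$ and $b_N=\Pi_N\e$. In coordinate-free form, the GK system of \cite{CGLW,CKL18} is
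\begin{equation}\label{gk}
\dot y_N=A_Ny_N+\big(f(y_N,z_N)+u\big)b_N,\qquad z_N(t)=y_N(t)(-2),\qquad y_N(0)=x_N .
\end{equation}
Unless stated otherwise, $x_N=\Pi_N\phi$. Define
\[
S_N(t)=e^{tA_N},\qquad Z_Nq(t)=(S_N(t)q)(-2),\qquad h_N=Z_Nb_N .
\]
Outputs are extended by zero to $t<0$. Then
\begin{equation}\label{vocN}
y_N=S_N(\cdot)x_N+S_N(\cdot)b_N*\big(f(y_N,z_N)+u\big),\qquad z_N=Z_Nx_N+h_N*\big(f(y_N,z_N)+u\big).
\end{equation}
By the Trotter--Kato theorem, $S_N(t)\Pi_Nx\to S(t)x$ uniformly on $[0,T]$ for each $x\in\cH$ \cite[Sect.~4]{CGLW}.

The cost is
\[
J(u)=\int_0^T\big[\mathcal G(y(t))+\mathcal E(u(t))\big]\d t,
\]
where $\mathcal G\ge0$ is Lipschitz on bounded subsets of $\cH$ and $\mathcal E\ge0$ is continuous. Replacing $y$ by $y_N$ or $y^\nu$ defines $J_N$ and $J^\nu$, with $J_N(u)=\infty$ if $y_N$ blows up. The infima over $\Uad$ are $v$, $v_N$ and $v^\nu$. The value functions $v(t,\phi)$ and $v_N(t,x_N)$ are the corresponding infima for the horizon $T-t$.

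\begin{table}[h]
\caption{Main notation}
\centering
\begin{tabular}{ll}
\toprule
$Z$, $Z_N$ & Exact and GK delayed values for the equation $\dot m=-m$\\
$h$, $h_N$ & Their impulse responses\\
$\zeta_N$ & The linear error $Z_Nx_N-Z\phi$\\
$\omega_\phi$ & Modulus of continuity of $\phi$\\
$\|\cdot\|$, $\|\cdot\|_p$ & Norms of $\cH$ and of $L^p$\\
\bottomrule
\end{tabular}
\end{table}

\section{The delayed value of a linear GK system: sharp estimates}\label{sec:lin}

Throughout, $N\ge8$ and constants are independent of $N$. A quantity is \emph{negligible} if it is $O(N^{-M})$ for every $M$. We use van der Corput's lemma \cite[Ch.~VIII, \S1]{St}: if $|\Phi''|\ge\Lambda$ on an interval, then over that interval
\[
\Big|\int ae^{i\Phi}\Big|\le C\Lambda^{-1/2}\Big(\sup|a|+\int|a'|\Big).
\]

\subsection{Preliminaries}

For $q\in\cH_N$ we have $\langle A_Nq,q\rangle=-\frac34q(0)^2-\frac14q(-2)^2$. Hence $S_N(t)$ is a contraction and $\|Z_Nq\|_2\le\sqrt2\|q\|$. Applying this also to $A_Nq$ gives
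\begin{equation}\label{energy}
\|Z_Nq\|_2\le C\|q\|,\qquad \|(Z_Nq)'\|_{L^2(0,\infty)}\le C\|q\|_{H^1},\qquad \|Z_Nq\|_\infty^2\le C\|q\|\,\|q\|_{H^1}.
\end{equation}
We also have the standard inverse inequalities $\|q'\|_2\le CN^2\|q\|_2$ and $\|q\|_{C^1}\le CN^3\|q\|$ on $\cH_N$.

Let $P_n(\theta)$ be the Legendre polynomial of degree $n$ evaluated at $1+\theta$, and put
\[
k=\sum_{n<N}(2n+1)P_n=(P_N+P_{N-1})'.
\]
Then $\frac12\int kq=q(0)$ for $q\in\cH_N$, $k(0)=N^2$ and $|k(-2)|=N$. It follows that
\begin{equation}\label{bN}
b_N=\frac{k}{1+N^2},\qquad A_Nq=q'-\big(q'(0)+q(0)\big)b_N,
\end{equation}
and that $\|\e-b_N\|\le1/N$, $|b_N(-2)|\le 1/N$, $\|b_N\|_2\le C/N$ and $\|b_N\|_{H^1}\le CN$.

We shall need the Bessel polynomials
\[
B_n(s)=\sum_{j=0}^nP_n^{(j)}(0)s^{-j}=\sum_{j=0}^n\frac{(n+j)!}{j!\,(n-j)!}(2s)^{-j}.
\]
For $\lambda>0$ they are given by Hankel functions:
\[
B_n(i\lambda)=\sqrt{\pi\lambda/2}\,(-i)^{n+1}e^{i\lambda}H^{(2)}_{n+1/2}(\lambda).
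\]
Write $B_n(i\lambda)=\sqrt{M_n}\,e^{i\gamma_n}$ with $\gamma_n$ continuous. The classical modulus, phase and cross-product formulas \cite[\S\S10.18, 10.49, 10.50]{DLMF} are
\begin{equation}\label{bessel}
M_n=\sum_{j=0}^n\frac{(n+j)!}{(n-j)!}\binom{2j}{j}(2\lambda)^{-2j},\qquad \gamma_n'=1-\frac1{M_n},\qquad \Re\big(B_N\overline{B_{N-1}}\big)=1 .
\end{equation}
The $j$-th term of $M_n$ is at most $(n(n+1)/\lambda^2)^j$. So for $N-2\le n\le N$ and $\lambda\ge2N$,
\begin{equation}\label{bessel2}
1\le M_n\le2,\qquad \gamma_n'\asymp\frac{N^2}{\lambda^2},\qquad -M_n'\asymp-\gamma_n''\asymp\frac{N^2}{\lambda^3},\qquad |B_N-B_{N-1}|\le\frac{CN}{\lambda}.
\end{equation}

\begin{lem}\label{lem:transfer}
Let $Q_N(s)=B_N(s)+B_{N-1}(s)-2+(s+1)^{-1}$. The Laplace transform of $h_N$ is
\begin{equation}\label{HN}
H_N(s)=(-1)^N\,\frac{B_N(-s)-B_{N-1}(-s)}{(s+1)Q_N(s)},
\end{equation}
and for $n<N$ that of $Z_NP_n$ is
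\begin{equation}\label{ZPn}
(-1)^n\frac{B_n(-s)}{s}-H_N(s)\Big[\Big(1+\frac1s\Big)B_n(s)-1\Big].
\end{equation}
Moreover,
\begin{equation}\label{tail}
\int_{|\lambda|>L}|H_N(i\lambda)|^2\d\lambda\le\frac CL\quad(1\le L\le N^2),\qquad \|h_N-h\|_2\le CN^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
On polynomials, $s-\partial_\theta$ has the inverse $\cR_sq=\sum_jq^{(j)}s^{-j-1}$. By the parity of $P_n$,
\begin{gather*}
\cR_sP_n(0)=B_n(s)/s,\qquad \cR_sP_n(-2)=(-1)^nB_n(-s)/s,\\
\cR_sk(0)=B_N(s)+B_{N-1}(s)-2,\qquad \cR_sk(-2)=(-1)^N\big(B_N(-s)-B_{N-1}(-s)\big).
\end{gather*}
Let $Y=(s-A_N)^{-1}q$. By \eqref{bN}, $sY-Y'=q-rk$ with $r=(Y'(0)+Y(0))/(1+N^2)$. Evaluating at $\theta=0$ gives $r=(s+1)Y(0)-q(0)$. Since $Y=\cR_sq-r\cR_sk$, we obtain
\[
Y(-2)=\cR_sq(-2)-\frac{\cR_sk(-2)}{(s+1)Q_N(s)}\big[(s+1)\cR_sq(0)-q(0)\big].
\]
The choices $q=b_N$ and $q=P_n$ give \eqref{HN} and \eqref{ZPn}. Each output is a square-integrable exponential polynomial, so it decays exponentially and these formulas hold on the imaginary axis.

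Let $K=\lceil\sqrt L\,\rceil\le N$ and split $b_N=(b_N-b_K)+b_K$. By \eqref{energy}, the first part has an output of $L^2$ norm at most $C/K$. The output of the second part has the Fourier transform $(b_K(-2)+\widehat g)/(i\lambda)$, where $\|g\|_2\le CK$. This proves the first bound in \eqref{tail}.

The Laplace transform of $h$ is $H(s)=e^{-2s}/(s+1)$. For $s=i\lambda$,
\[
|e^{2s}\cR_sk(-2)-\cR_sk(0)|=\Big|\int_{-2}^0e^{-s\theta}k\d\theta\Big|\le2N,
\]
so $|H_N-H|\le(2N+1)/|Q_N|$. By \eqref{bessel}, $|B_N+B_{N-1}|^2\ge M_N\ge(N!/|\lambda|^N)^2$. Hence $|Q_N|\ge2^N-2$ for $|\lambda|\le N/6$. Plancherel's theorem and the first bound with $L=N/6$ give the second bound.
\end{proof}

\subsection{Upper bounds}

\begin{lem}\label{lem:bounded}
The functions $h_N$, $Z_NP_{N-1}$ and $Z_NP_{N-2}$ are bounded uniformly in $N$.
\end{lem}

\begin{proof}
Let $q$ be $b_N$, $P_{N-1}$ or $P_{N-2}$, and let $z=Z_Nq$. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $z_L$ have the Fourier transform $\chi(\lambda/L)\widehat z(\lambda)$. Let $L$ run over the numbers $2N,4N,8N,\dots$ not exceeding $N^2$, and call the largest one $L_1$.

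\emph{Low frequencies.} Since $\|q-b_N\|\le CN^{-1/2}$, \eqref{energy} and \eqref{tail} give $\|z-h\|_2\le CN^{-1/2}$. Thus
\[
\|z_{2N}\|_\infty\le C\|h\|_\infty+C\sqrt N\|z-h\|_2\le C.
\]

\emph{High frequencies.} We have $|q(-2)|\le1$ and $\|q\|_{H^1}\le CN$. By \eqref{energy}, $|z(t)-z(t')|\le1+CN|t-t'|^{1/2}$ on $\R$. Therefore
\[
\|z-z_{L_1}\|_\infty\le C(1+NL_1^{-1/2})\le C.
\]

\emph{Intermediate frequencies.} Put $\eta=N/L$ and $E=\{\lambda\in[L,4L]:|Q_N(i\lambda)|\le\eta^{2/3}\}$. On $[L,4L]\setminus E$, \eqref{HN} and \eqref{bessel2} give $|H_N|\le C\eta^{1/3}/L$.

On $E$ we have $|B_N-1|\le C\eta^{2/3}$. Since $|B_N|\ge1$, the phase $\gamma_N$ is then within $C\eta^{2/3}$ of $2\pi\mathbb Z$. On $[L,4L]$ this phase has derivative of order $N^2/L^2$, and it comes within $\pi$ of at most $CN^2/L$ multiples of $2\pi$. Hence $|E|\le C\eta^{2/3}L$. The Cauchy--Schwarz inequality on $E$ and \eqref{tail} now yield
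\[
\int_L^{4L}|H_N(i\lambda)|\d\lambda\le C(N/L)^{1/3}.
\]

For $q=b_N$ this bounds $\|z_{2L}-z_L\|_\infty$. For $q=P_n$ it bounds the contribution of the second term of \eqref{ZPn}. The first term contributes an integral with phase $\lambda t-\gamma_n(\lambda)$ and an amplitude of size and variation $O(1/L)$. By \eqref{bessel2} and van der Corput's lemma, it is $O(L^{-1}(N^2/L^3)^{-1/2})=O(L^{1/2}/N)$. Both $(N/L)^{1/3}$ and $L^{1/2}/N$ have bounded sums over the values of $L$ considered.
\end{proof}

The next lemma says that well-resolved signals are transported correctly.

\begin{lem}\label{lem:transport}
Let $g$ be a smooth function on $\R$, which may depend on $N$. Suppose that the $C^1$ distance from $g_t=g(t+\cdot)$ to $\cH_N$ is negligible, uniformly for $t$ in a fixed interval $[t_1,t_2]$. Then, up to errors that are uniformly negligible in $C^1$, we have $g_t=\Pi_Ng_t$ and
\[
\Pi_Ng_t=S_N(t-t_1)\Pi_Ng_{t_1}+\int_{t_1}^tS_N(t-t')b_N\,(g'+g)(t')\d t' .
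\]
\end{lem}

\begin{proof}
The first claim follows from the inverse inequalities. Projecting the identity $\partial_tg_t=\cA g_t+(g'+g)(t)\e$ gives
\[
\partial_t\Pi_Ng_t=A_N\Pi_Ng_t+(g'+g)(t)b_N+\Pi_N\cA(g_t-\Pi_Ng_t).
\]
The last term is negligible and $S_N(t)$ is a contraction.
\end{proof}

\begin{thm}\label{thm:leb}
For $\phi\in C([-2,0])$ and $2\le p\le\infty$,
\begin{equation}\label{leb}
\|Z_N\Pi_N\phi-Z\phi\|_{L^p(0,T)}\le C_T\,N^{\frac12-\frac1p}\Big(\omega_\phi(1/N)+\frac{\|\phi\|_\infty}{N}\Big).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1.} We show that for bounded $g$ and real $c$,
\begin{equation}\label{lebconst}
\|Z_N\Pi_N(g,c)\|_p\le CN^{\frac12-\frac1p}\big(\|g\|_\infty+|c|\big).
\end{equation}
The case $p=2$ is \eqref{energy}, so by H\"older's inequality it suffices to treat $p=\infty$. By Lemma~\ref{lem:bounded} we may take $c=0$, and we normalize $\|g\|_\infty\le1$.

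Put $\sigma_n(g)=\frac12\int gP_n'$. Since $(2n+1)P_n=P_{n+1}'-P_{n-1}'$, the Legendre coefficients of $g$ are $\sigma_{n+1}-\sigma_{n-1}$, with $\sigma_{-1}=\sigma_0=0$. Summation by parts shows that the Legendre partial sum of degree $N-1$ is
\[
Vg+\sigma_{N-1}P_{N-2}+\sigma_NP_{N-1},\qquad Vg=\sum_{n=1}^{N-2}\sigma_n(P_{n-1}-P_{n+1}).
\]
As $Vg(0)=0$, it follows that
\begin{equation}\label{proj}
\Pi_N(g,0)=Vg+\sigma_{N-1}(P_{N-2}-b_N)+\sigma_N(P_{N-1}-b_N).
\end{equation}

Let $\varrho(\theta)=|\theta|(2+\theta)$. The $P_n'$ are orthogonal for the weight $\varrho$, with squared norms $2n(n+1)/(2n+1)$. Bessel's inequality therefore gives
\[
\|(Vg)'\|_2^2=2\sum_{n\le N-2}(2n+1)\sigma_n^2\le N^2\int g^2/\varrho .
\]
Split $g=\sum_{j\ge0}g_j$, where $g_j$ is the restriction of $g$ to $\{2^{-j-1}<\varrho\le2^{-j}\}$. This set has measure $O(2^{-j})$. Since $|P_n'|\le C\sqrt n\,\varrho^{-3/4}$ \cite[Thm.~7.32.2]{Sz}, we obtain
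\[
|\sigma_n(g_j)|\le C\sqrt n\,2^{-j/4},\qquad \|Vg_j\|\le C2^{-j/4},\qquad \|Vg_j\|_{H^1}\le CN .
\]
By \eqref{proj}, \eqref{energy} and Lemma~\ref{lem:bounded}, $\|Z_N\Pi_N(g_j,0)\|_\infty\le C2^{-j/8}\sqrt N$. Summing over $j$ proves \eqref{lebconst}.

\emph{Step 2.} Let $\varepsilon_N$ be the bracket in \eqref{leb}. Extend $\phi$ to a function $\bar m$ on $\R$, by $\phi(-2)$ on the left and by $\phi(0)e^{-t}$ on the right. Then $Z\phi(t)=\bar m(t-2)$ and
\[
|\bar m(t)-\bar m(t')|\le(1+N|t-t'|)\varepsilon_N.
\]
Take a real Schwartz function $\eta$ with integral $1$ and spectrum in $[-\frac14,\frac14]$. Set $\eta_N=N\eta(N\cdot)$ and $g=\bar m*\eta_N$. Then $\|g-\bar m\|_\infty\le C\varepsilon_N$. Also
\[
g'+g=\big[(\bar m-\phi(0))\mathbf 1_{t<0}\big]*\eta_N'+\big[\bar m\mathbf 1_{t<0}\big]*\eta_N ,
\]
which gives $\|g'+g\|_{L^1(0,\infty)}\le C\varepsilon_N$.

By Bernstein's inequality, $\|g^{(N)}\|_\infty\le C(N/4)^N\|\phi\|_\infty$. So the Taylor polynomial of $g_t$ at $\theta=-1$ approximates $g_t$ in $C^1$ to within $CN(e/4)^N\|\phi\|_\infty$. Apply Lemma~\ref{lem:transport} on $[0,T]$, evaluate at $\theta=-2$, and use the boundedness of $h_N$. This gives
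\[
\|Z_N\Pi_Ng_0-Z\phi\|_{L^\infty(0,T)}\le C_T\varepsilon_N.
\]
It remains to apply \eqref{lebconst} to $\phi-g_0$.
\end{proof}

\subsection{Lower bound: focusing of bounded histories}

\begin{thm}\label{thm:focus}
Let $p\ge3$ be an integer, $0<\epsilon\le1$ and $t_0>0$. There are a real Schwartz function $\Psi$ with $\int\Psi^p=1$ and a neighborhood of $t_0$ with the following property. For each $t_*$ in this neighborhood, there are polynomials $q_N$ of degree less than $\epsilon N$ such that, for large $N$,
\[
\|q_N\|_\infty\le C,\qquad \|q_N'\|_\infty\le CN,\qquad \sup_{t\ge0}\big|Z_Nq_N(t)-\sqrt N\,\Psi(N(t-t_*))\big|\le C .
\]
\end{thm}

\begin{proof}
\emph{Step 1: the transfer function as a sum of echoes.} For $\xi>1$ put
\[
\beta=\arcsin(1/\xi),\qquad \psi=\beta+\sqrt{\xi^2-1}-\xi,\qquad d=-\psi'=1-\sqrt{1-\xi^{-2}} .
\]
Note that $\psi''>0$ and $\psi-\xi\psi'=\beta$. We use Debye's expansion of the Hankel function \cite[\S10.19(ii)]{DLMF}, which is uniform when the ratio of argument to order stays in a compact subset of $(1,\infty)$. For $\lambda=N\xi$ it gives
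\[
B_n(i\lambda)=\Big(1-\frac{(n+\frac12)^2}{\lambda^2}\Big)^{-1/4}\exp\Big[-i\big(n+\tfrac12\big)\psi\Big(\frac{\lambda}{n+\frac12}\Big)\Big]+O(1/N),\qquad n=N-1,N .
\]
Hence $B_N$ and $B_{N-1}$ equal $(\cos\beta)^{-1/2}e^{-iN\psi\mp i\beta/2}+O(1/N)$, with the upper sign for $B_N$. Let $\rho=\sqrt{\cos\beta}/\cos(\beta/2)$, which is less than $1$. By \eqref{HN}, locally uniformly in $\xi>1$,
\begin{equation}\label{echo}
\begin{aligned}
(1+iN\xi)H_N(iN\xi)&=(-1)^N\frac{i\tan(\beta/2)\,e^{2iN\psi}}{1-\rho e^{iN\psi}}+O(1/N)\\
&=\sum_{l\ge2}c_l(\xi)e^{ilN\psi(\xi)}+O(1/N),
\end{aligned}
\end{equation}
where $c_l=(-1)^Ni\tan(\beta/2)\rho^{l-2}$. The $l$-th term delays the frequency $N\xi$ by $l\,d(\xi)$, whereas the exact delay is $2$.

\emph{Step 2: choice of $\Psi$.} Let $\Omega$ be the open set of those $\xi>1$ for which some integer $j\ge2$ satisfies
\begin{equation}\label{Omega}
0<j\,d(\xi)-t_0<\frac{\epsilon^2}{8\xi^2}.
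\end{equation}
For large $j$, the equation $j\,d(\xi)=t_0$ has a solution $\xi_j=\sqrt{j/(2t_0)}+o(1)$. The set $\Omega$ contains an interval with right endpoint $\xi_j$, and $\xi_{j+1}-\xi_j\to0$. So every sufficiently distant translate to the right of a fixed interval in $\Omega$ meets $\Omega$. Consequently there are three points $\xi'$, $\xi''$ and $\xi'+\xi''$ in $\Omega$.

Let $\Psi$ be the sum of three functions $\Re\int\chi(\xi)e^{i\xi t}\d\xi$, one for each of these points. Here $\chi\ge0$ is smooth, positive at that point, and supported in a small compact interval $\Xi$ around it. Then $\widehat\Psi\ge0$. Moreover, $0$ is a sum of $p$ points at which $\widehat\Psi>0$: use pairs $\xi'-\xi'$ and, if $p$ is odd, the triple $\xi'+\xi''-(\xi'+\xi'')$. Therefore $\int\Psi^p=(2\pi)^{1-p}\widehat\Psi^{*p}(0)>0$, and we normalize this integral to $1$.

By linearity it suffices to construct $q_N$ for one of the three summands. Let $j$ be as in \eqref{Omega} at the corresponding point, and put $\delta=\epsilon^2/(8(\max\Xi)^2)$. If $\Xi$ is small and $t_*$ is close to $t_0$, then
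\begin{equation}\label{window}
t_*-j\,d(\xi)\in(-\delta,0)\qquad\text{for all }\xi\in\Xi .
\end{equation}

\emph{Step 3: the history.} Define
\[
g(t)=\sqrt N\,\Re\int\frac{\chi(\xi)}{c_j(\xi)}\,e^{iN(\xi(t-t_*)-j\psi(\xi))}\d\xi .
\]
By van der Corput's lemma, $\|g\|_\infty\le C$ and $\|g'\|_\infty\le CN$. The $\xi$-derivative of the phase is $N(t-t_*+j\,d(\xi))$. By \eqref{window} and integration by parts, $(1+t^2)g^{(n)}(t)$ is negligible for each $n$, uniformly for $t\notin(-\delta,0)$.

Let $t\in[-1,0]$. We estimate the Chebyshev coefficients
\[
\int_{-\pi}^{\pi}g(t+\cos\vartheta-1)e^{-in\vartheta}\d\vartheta,\qquad n\ge\epsilon N,
\]
with a fixed partition of unity subordinate to $\{1-\cos\vartheta>\delta\}$ and $\{1-\cos\vartheta<2\delta\}$.
\begin{itemize}
\item On the first set, all derivatives of $g(t+\cos\vartheta-1)$ are bounded uniformly in $N$.
\item On the second set, $\xi|\sin\vartheta|\le2\xi\sqrt\delta\le\epsilon/\sqrt2$ for $\xi\in\Xi$. So the phases $\pm N\xi\cos\vartheta-n\vartheta$ have first derivative at least $(1-1/\sqrt2)n$ in modulus, and higher derivatives $O(n)$.
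\end{itemize}
In both cases integration by parts in $\vartheta$ gives $O(n^{-M})$ for every $M$, uniformly in $t$ and $N$. Thus the Chebyshev partial sum of $g_t$ over the degrees less than $\epsilon N$ has a uniformly negligible $C^1$ error. Let $q_N$ be this partial sum for $t=0$. It satisfies the first two bounds of the theorem.

\emph{Step 4: the output.} Apply Lemma~\ref{lem:transport} on $[-1,0]$, and note that $g_{-1}$ is negligible. Up to uniformly negligible errors, we get for $t\ge0$
\begin{align*}
Z_Nq_N(t)&=\int_{-1}^0h_N(t-t')(g'+g)(t')\d t'=\int_\R h_N(t-t')(g'+g)(t')\d t'\\
&=\sqrt N\,\Re\int(1+iN\xi)H_N(iN\xi)\frac{\chi(\xi)}{c_j(\xi)}\,e^{iN(\xi(t-t_*)-j\psi(\xi))}\d\xi .
\end{align*}
Insert \eqref{echo}. The term $l=j$ is $\sqrt N\,\Re\int\chi\,e^{iN\xi(t-t_*)}\d\xi$, as required. A term with $l\ne j$ has amplitude $\chi\rho^{l-j}$, and the second derivative of its phase is $(l-j)N\psi''$. By van der Corput's lemma it contributes $O(l\rho_0^l)$, where $\rho_0=\max_\Xi\rho<1$. These contributions are summable, and the remainder in \eqref{echo} contributes $O(N^{-1/2})$.
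\end{proof}

\begin{rem}
Take $t_0<T$. Theorem~\ref{thm:focus} and \eqref{lebconst} show that the norm of $Z_N\Pi_N$ from $C([-2,0])$ to $L^p(0,T)$ has exact order $N^{1/2-1/p}$, for every real $p>2$ and for $p=\infty$.
\end{rem}

\section{GK approximation of nonlinear problems: convergence and divergence}\label{sec:nonlin}

\subsection{Preliminaries}

Let $\phi$ be continuous, and let $x_N\in\cH_N$ tend to $\phi$ in $\cH$, possibly along a subsequence only. Put
\[
\zeta_N=Z_Nx_N-Z\phi,\qquad E_N=\{t\in[0,T]:|\zeta_N(t)|>1\}.
\]
By \eqref{energy} and \eqref{leb}, $\zeta_N\to0$ in $L^2(0,T)$. In particular $|E_N|\to0$. The following lemma shows that the limit of the GK systems is decided by the nonlinear term on this small set.

\begin{lem}\label{lem:stab}
Let $(w_N)$ be bounded in $L^1(0,T)$ and let $\nu$ be a finite signed measure on $(0,T)$. Assume the following.
\begin{itemize}
\item[(i)] The functions $W_N(t)=\int_0^tw_N-\nu((0,t])$ tend to $0$ in $L^1(0,T)$.
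\item[(ii)] The solutions $m^\nu$ exist on $[0,T]$ and are bounded uniformly in $u\in\Uad$.
\item[(iii)] For each $R$, the integral of $|f(y_N,z_N)\mathbf 1_{E_N}-w_N|$ over the times at which $y_N$ exists and $\|y_N\|+|z_N-\zeta_N|\le R$ tends to $0$, uniformly in $u$.
\end{itemize}
Then for large $N$ the $y_N$ exist on $[0,T]$ and are uniformly bounded. Moreover $y_N\to y^\nu$ in $L^1(0,T;\cH)$ and $J_N\to J^\nu$, uniformly in $u$. If $W_N\to0$ uniformly, then $y_N\to y^\nu$ uniformly in $t$ and $u$.
\end{lem}

\begin{proof}
Write $f_N=f(y_N,z_N)$, $f^\nu=f(y^\nu,z^\nu)$, $e_N=f_N-w_N-f^\nu$ and $G_N(t)=\int_0^t|e_N|$. Subtracting \eqref{voc} from \eqref{vocN} gives
\begin{equation}\label{diff}
y_N-y^\nu=r_N+S_N(\cdot)b_N*e_N,\qquad z_N-\zeta_N-z^\nu=\tilde r_N+h_N*e_N,
\end{equation}
where
\begin{align*}
r_N&=S_N(\cdot)x_N-S(\cdot)\phi+\big(S_N(\cdot)b_N-S(\cdot)\e\big)*(f^\nu+u+w_N)+S(\cdot)\e*(w_N-\nu),\\
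\tilde r_N&=(h_N-h)*(f^\nu+u+w_N)+h*(w_N-\nu).
\end{align*}
Both remainders are uniformly bounded, by Lemma~\ref{lem:bounded}.

They also tend to $0$ in $L^1(0,T)$, uniformly in $u$. For all terms but the last in each line, this follows from the Trotter--Kato convergence and \eqref{tail}. For the last terms, note that $K*(w_N-\nu)=K(0)W_N+K'*W_N$ for a $C^1$ kernel $K$. Then approximate $S(\cdot)\e$ uniformly, and $h$ in $L^1$, by such kernels. The same argument shows that $r_N\to0$ uniformly if $W_N$ does.

As long as $G_N\le1$, \eqref{diff} and Lemma~\ref{lem:bounded} give $\|y_N\|+|z_N-\zeta_N|\le R$, with $R$ independent of $N$ and $u$. Outside $E_N$ we then have $|z_N|\le R+1$, and so
\[
|f_N-f^\nu|\le C\big(\|r_N\|+|\tilde r_N|+|\zeta_N|+G_N\big).
\]
Now write
\[
e_N=(f_N\mathbf 1_{E_N}-w_N)+(f_N-f^\nu)\mathbf 1_{E_N^c}-f^\nu\mathbf 1_{E_N}.
\]
By (iii) and $|E_N|\to0$, we get $G_N(t)\le o(1)+C\int_0^tG_N$ as long as $G_N\le1$. By Gronwall's lemma and continuation, $y_N$ exists on $[0,T]$ for large $N$, and $G_N(T)\to0$ uniformly in $u$. The conclusions follow from \eqref{diff}.
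\end{proof}

\subsection{Convergence}

\begin{thm}\label{thm:conv}
Let $F$ be locally Lipschitz and $\phi$ continuous. Assume that the solutions of \eqref{dde} exist on $[0,T]$ and are bounded uniformly in $u\in\Uad$. Assume also one of the following conditions.
\begin{itemize}
\item[(i)] $\phi\in C^{1/2}$.
\item[(ii)] There is a real $p\ge2$ such that $\omega_\phi(\delta)=o(\delta^{1/2-1/p})$ and, for every $R$, $|F(m,z,I)|\le C_R(1+|z|)^p$ when $|m|,|I|\le R$.
\end{itemize}
Then the GK solutions exist on $[0,T]$ for large $N$, and
\[
\sup_{u\in\Uad}\,\sup_{t\le T}\|y_N(t)-y(t)\|\to0,\qquad \sup_{t\le T}|v_N(t,\Pi_N\phi)-v(t,\phi)|\to0 .
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:stab} with $w_N=0$ and $\nu=0$. In case (i), Theorem~\ref{thm:leb} shows that $\zeta_N$ is uniformly bounded on $[0,T]$. The integral in hypothesis (iii) of the lemma is then $O(|E_N|)$. In case (ii) that integral is at most $C\|\zeta_N\|_{L^p(0,T)}^p$, which tends to $0$ by Theorem~\ref{thm:leb}. Uniform convergence of the trajectories gives uniform convergence of the costs for all horizons $T-t$, and hence of their infima.
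\end{proof}

\begin{rem}
For $p=2$, condition (ii) allows every continuous history. No a priori bound on the GK solutions is assumed, and neither is the uniform decay of the residual energy discussed in \cite[Sect.~2.3.1]{CKL18}.
\end{rem}

\subsection{Divergence}

Fix an integer $p\ge3$. Let $\omega\not\equiv0$ be a concave modulus of continuity, and set
\[
X=\{\phi:\omega_\phi\le\omega\},\qquad \ell=\limsup_{N\to\infty}N^{\frac12-\frac1p}\omega(1/N).
\]
We also allow $X=C([-2,0])$, with $\ell=\infty$. In both cases $X$ is complete for the uniform distance. A property is \emph{generic} if it holds on a dense $G_\delta$ subset of $X$. When $\ell=0$, every $\phi\in X$ has the regularity required in Theorem~\ref{thm:conv}(ii).

We permit a general initialization $x_N=\cI_N\phi$. The maps $\cI_N:X\to\cH_N$ need only be continuous and fix the polynomials in $X$ of degree less than $\epsilon N$, for some fixed $\epsilon\in(0,1]$. This covers $\Pi_N$, polynomial interpolation, and filtered projections that leave a fixed fraction of the lowest modes unchanged.

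\begin{lem}\label{lem:baire}
Let $\nu$ be one of the following measures.
\begin{itemize}
\item[(a)] $\ell>0$ and $\nu=a\delta_{t_0}$, where $t_0\in(0,T)$ and $0<a\le a_0$, for a suitable $a_0=a_0(p,\epsilon,t_0,\ell)>0$.
\item[(b)] $\ell=\infty$ and $\nu=w\d t$, where $w\in C_c(0,T)$, and $w\ge0$ if $p$ is even.
\end{itemize}
Then for generic $\phi\in X$ there is a subsequence along which $\cI_N\phi\to\phi$ in $\cH$, $\zeta_N$ is bounded in $L^p(0,T)$, and
\[
\int_0^t\zeta_N^p-\nu((0,t])\to0 .
\]
This convergence holds in $L^1(0,T)$ in case (a), and uniformly in case (b).
\end{lem}

\begin{proof}
Let $\mathcal O_n$ be the set of $\phi\in X$ for which some $N\ge n$ satisfies
\[
\|\cI_N\phi-\phi\|<\frac1n,\qquad \|\zeta_N\|_{L^p(0,T)}^p<M,\qquad \Big\|\int_0^\cdot\zeta_N^p-\nu((0,\cdot\,])\Big\|_*<\frac1n .
\]
Here $\|\cdot\|_*$ is the $L^1$ or the uniform norm, according to the case, and $M$ will depend only on $\nu$, $p$ and $\epsilon$. The set $\mathcal O_n$ is open. By Baire's theorem it suffices to show that it is dense.

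The polynomials $\phi^*$ with $\omega_{\phi^*}\le(1-\eta)\omega$ for some $\eta>0$ are dense in $X$. To see this, extend a given history by constants, mollify it, multiply it by a factor slightly below $1$, and approximate the result in $C^1$. If $X=C([-2,0])$, any polynomial will do.

Fix such a $\phi^*$, finitely many distinct times $t_i\in(0,T)$, and real numbers $a_i$. Let $\Psi_i$ and $q_{N,i}$ be given by Theorem~\ref{thm:focus} with $t_*=t_i$. Put
\[
\phi_N=\phi^*+g_N,\qquad g_N=N^{\frac1p-\frac12}\sum_ia_iq_{N,i}.
\]
Then $\phi_N\to\phi^*$ uniformly, and $\phi_N$ has degree less than $\epsilon N$ for large $N$. By Theorems~\ref{thm:leb} and~\ref{thm:focus}, uniformly on $[0,T]$,
\begin{equation}\label{spikes}
Z_N\phi_N-Z\phi_N=\sum_ia_iN^{1/p}\Psi_i(N(t-t_i))+o(1).
\end{equation}

We check that $\phi_N\in X$ for infinitely many $N$. We have $\|g_N\|_\infty+\|g_N'\|_\infty/N\le C_1N^{1/p-1/2}$, with $C_1=C\sum|a_i|$. If $4C_1<\ell$, then for infinitely many $N$, and by concavity,
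\[
\omega_{g_N}(\delta)\le\tfrac12\min(1,N\delta)\,\omega(1/N)\le\tfrac12\omega(\delta).
\]
Since $\ell>0$, we have $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. So $\omega_{\phi^*}\le\omega/2$ on some interval $[0,\delta_0]$. For $\delta\ge\delta_0$ and large $N$ we have $\omega_{g_N}\le\eta\omega$. In both ranges $\omega_{\phi_N}\le\omega$. For these $N$ we have $\cI_N\phi_N=\phi_N$, so \eqref{spikes} is the function $\zeta_N$ associated with $\phi_N$.

In case (a) take the single time $t_0$ and the coefficient $a^{1/p}$. Then $4C_1<\ell$ if $a_0$ is small. With $M=1+a\int|\Psi|^p$, \eqref{spikes} shows that $\phi_N\in\mathcal O_n$ for infinitely many $N$.

In case (b), cover the support of $w$ by finitely many of the neighborhoods in Theorem~\ref{thm:focus}. Let $\Gamma$ be the largest value of $\int|\Psi|^p$ among the corresponding profiles, and let $M=1+\Gamma\|w\|_1$. Divide $[0,T]$ into intervals $\Delta_i$ of length at most $\delta$. Whenever $\int_{\Delta_i}w\ne0$, choose $t_i$ in the interior of $\Delta_i$ and in the support of $w$, and let $a_i^p=\int_{\Delta_i}w$. Use only the finitely many profiles just selected. By \eqref{spikes},
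\[
\limsup_N\|\zeta_N\|^p_{L^p(0,T)}\le\Gamma\|w\|_1,\qquad \limsup_N\,\sup_t\Big|\int_0^t(\zeta_N^p-w)\Big|\le(\Gamma+1)\delta\|w\|_\infty .
\]
For small $\delta$, we again have $\phi_N\in\mathcal O_n$ for infinitely many $N$.
\end{proof}

\begin{thm}\label{thm:div}
Let $F$ be the sum of a linear function of $(m,I)$ and a polynomial in $z$ with leading term $\kappa z^p$, where $p\ge3$ and $\kappa\ne0$. Let the GK systems start from $\cI_N\phi$.
\begin{itemize}
\item[(a)] Suppose that $\ell>0$. Let $t_0\in(0,T)$ and $0<a\le a_0$, and put $\nu=\kappa a\delta_{t_0}$. For generic $\phi\in X$ there is a subsequence along which $y_N\to y^\nu$ in $L^1(0,T;\cH)$ and $J_N\to J^\nu$, uniformly in $u\in\Uad$.
\item[(b)] Suppose that $\ell=\infty$. Then a generic $\phi\in X$ has the following property. For \emph{every} $w\in L^1(0,T)$, with $\kappa w\ge0$ if $p$ is even, there is a subsequence along which $y_N\to y^w$ in $C([0,T];\cH)$ and $J_N\to J^w$, uniformly in $u\in\Uad$.
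\end{itemize}
\end{thm}

\begin{proof}
On each interval of length $\tau$ the DDE is linear with a known forcing. Hence the solutions $m^\nu$ exist on $[0,T]$ and are bounded uniformly in $u$. For the same reason $y^w\in C([0,T];\cH)$ depends continuously on $w\in L^1$, uniformly in $u$.

Take a subsequence from Lemma~\ref{lem:baire}, and let $w_N=\kappa\zeta_N^p$. Where $\|y_N\|+|z_N-\zeta_N|\le R$, we have
\begin{equation}\label{lead}
|f(y_N,z_N)\mathbf 1_{E_N}-w_N|\le C_R|\zeta_N|^{p-1}.
\end{equation}
Indeed, on $E_N$ the leading terms cancel, and outside $E_N$ we have $|\zeta_N|\le1$. Since $\zeta_N$ is bounded in $L^p$ and tends to $0$ in $L^2$, it tends to $0$ in $L^{p-1}$. So Lemma~\ref{lem:stab} applies. This proves (a), and it proves (b) for each fixed $w\in C_c(0,T)$ of the allowed sign.

Now intersect the generic sets over a countable family of such $w$ that is dense among the allowed elements of $L^1$. A diagonal argument and the continuity of $w\mapsto y^w$ complete the proof.
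\end{proof}

For the next statement take $U=\{0\}$ and $x_N=\Pi_N\phi$. We say that the scheme \emph{converges for $\phi$} if $y_N\to y$ in $C([0,T];\cH)$ whenever the exact solution exists on $[0,T]$.

\begin{cor}\label{cor:iff}
Let $F$ be a polynomial in $(m,z,I)$ of degree $p$ in $z$, and let $0\le\alpha\le1$, with $C^0=C$. The scheme converges for every $\phi\in C^\alpha$ if and only if $p\le2$ or $\alpha>\frac12-\frac1p$. Consequently, it converges for all locally Lipschitz $F$ and all $\phi\in C^\alpha$ if and only if $\alpha\ge\frac12$.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:conv}. For necessity it is enough to consider $p\ge3$ and $\alpha=\frac12-\frac1p$.

The coefficient of $z^p$ is a nonzero polynomial in $(m,I)$, which we regard as a function $\kappa(y)$ on $\cH$. Choose a polynomial $\phi^*$ with $\kappa(\phi^*)\ne0$, and then $\omega(\delta)=K\delta^\alpha$ with $\phi^*\in X$. For small $T$ and $r$, the solutions $y^\nu$ with $\|\phi-\phi^*\|_\infty<r$ and $|\nu|(0,T)<r$ exist on $[0,T]$, are uniformly bounded, and satisfy $\kappa(y^\nu(t))\ne0$. Apply Lemma~\ref{lem:baire}(a) with $t_0=T/2$ and small $a$, and take a generic $\phi$ within distance $r$ of $\phi^*$.

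Suppose that $y_N\to y$ uniformly, and put $w_N=\kappa(y(t))\zeta_N^p$. Then \eqref{lead} holds with the additional term $|\kappa(y_N)-\kappa(y)|\,|\zeta_N|^p$, whose integral tends to $0$ along the subsequence. Since $\kappa(y(\cdot))$ is continuous, hypothesis (i) of Lemma~\ref{lem:stab} holds with $\nu=\kappa(y(t_0))a\delta_{t_0}$. That lemma gives $y_N\to y^\nu$ in $L^1$ along the subsequence. This is a contradiction, because $m^\nu$ jumps at $t_0$ and $m$ does not.
\end{proof}

\section{Application to oscillation amplitude reduction problems}\label{sec:app}

We now use the cost of \cite[Sect.~3]{CKL18},
\[
J(u)=\int_0^T\Big[\frac12m(t)^2+\frac\mu2u(t)^2\Big]\d t,\qquad\mu>0,
\]
and take for $U$ a compact interval with $0$ in its interior.

\subsection{Optimal control of an equation with polynomial delayed feedback}

Consider
\[
\dot m(t)=F_0(m(t-\tau))+u(t),
\]
where $F_0$ is a polynomial of odd degree $p\ge3$. The cubic model of \cite{CGLW} is an example, and for it the critical H\"older exponent is $1/6$. When $T\le\tau$, the exact problem is a strictly convex linear-quadratic problem. It then has a unique optimal control and satisfies the growth condition of \cite[Cor.~2.1]{CKL18}.

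\begin{cor}\label{cor:cubic}
Let $u_N\in\Uad$ be any controls with $J_N(u_N)\le v_N+1/N$.
\begin{itemize}
\item[(a)] If $\ell>0$ and $T\le\tau$, then for generic $\phi\in X$ the sequence $(v_N)$ does not converge.
\item[(b)] If $\ell=\infty$, then for generic $\phi\in X$ every number in $[0,\infty)$ is a limit point of $(v_N)$.
\item[(c)] If $\ell=\infty$ and $T\le\tau$, then for generic $\phi\in X$ every element of $\Uad$ is a limit point of $(u_N)$ in $L^2(0,T)$.
\end{itemize}
\end{cor}

\begin{proof}
(a) For $\nu=\kappa a\delta_{T/2}$, the trajectory $m^\nu$ is affine in $(u,a)$, and $J^\nu(u)$ is jointly strictly convex in $(u,a)$. The minimum over $u$ is attained, so $v^\nu$ is strictly convex in $a$. Applying Theorem~\ref{thm:div}(a) with three values of $a$ gives at least two distinct limit points.

(b) By Theorem~\ref{thm:div}(b), each $v^w$ with $w\in L^1$ is a limit point. The map $w\mapsto v^w$ is continuous, so its range is an interval. Every absolutely continuous curve starting at $\phi(0)$ is the uncontrolled trajectory for some $w$, hence $\inf_wv^w=0$. For a large constant $w$, all controlled trajectories satisfy $m^w(t)\ge wt-C$ on $[0,\min(T,\tau)]$. Hence $\sup_wv^w=\infty$.

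(c) The smooth controls $\bar u\in\Uad$ with $\bar u(T)=0$ and $\mu\bar u'(0)=\phi(0)$ are dense in $\Uad$ for the $L^2$ norm. Given one of them, put
\[
w=\mu\bar u''-\bar u-F_0(\phi(\cdot-\tau)).
\]
The trajectory driven by $u$ is then $m^w=\mu\bar u'+V$, where $V(t)=\int_0^t(u-\bar u)$. Since $\int_0^T(\bar u'V+\bar uV')=0$,
\[
J^w(u)-J^w(\bar u)=\tfrac12\|V\|_2^2+\tfrac\mu2\|u-\bar u\|_2^2 .
\]
Along a subsequence on which $J_N\to J^w$ uniformly, we have $J^w(u_N)\to J^w(\bar u)$, and so $u_N\to\bar u$. The set of limit points is closed, which completes the proof.
\end{proof}

\subsection{Optimal control of the Wright equation}

The example treated in \cite{CKL18} is
\[
\dot m(t)=-m(t-\tau)(1+m(t))+u(t).
\]
It is linear in the delayed value, and its controlled solutions are uniformly bounded by the method of steps. Theorem~\ref{thm:conv} therefore gives convergence of the GK trajectories and value functions for every continuous history and every compact $U$.

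This conclusion depends on the choice of variable. In terms of $\log(1+m)$, the uncontrolled Wright equation has $F=1-e^z$. Adding a control to this form leads to a different outcome.

\begin{cor}
Let $F=r(1-e^z)$ with $r>0$, and let $x_N=\Pi_N\phi$. Then $v_N\to v<\infty$ for every $\phi\in C^{1/2}$. If $\omega(\delta)=\delta^\alpha$ with $0<\alpha<\frac12$, then $\limsup_Nv_N=\infty$ for generic $\phi\in X$.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:conv}(i). For the second, choose an odd $p$ with $\frac12-\frac1p\ge\alpha$, and fix $0<t_0<T'<T$. Along a subsequence from Lemma~\ref{lem:baire}(a) we have $\int_0^{T'}(\zeta_N)_+^p\ge a/2$, while $\zeta_N\to0$ in $L^2$. By the Cauchy--Schwarz inequality, $\int_0^{T'}(\zeta_N)_+^{2p-2}\to\infty$. Hence $\int_0^{T'}e^{\zeta_N}\to\infty$.

Suppose that $J_N(u_N)$ is bounded along this subsequence, for some controls $u_N$. Then $m_N=\langle y_N,\e\rangle$ is bounded in $L^2(0,T)$. The kernel $\langle S_N(t)b_N,\e\rangle$ tends to $e^{-t}$ uniformly on $[0,T]$, so \eqref{vocN} gives
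\[
\frac r2e^{-T}\int_0^{T'}e^{z_N}\le|m_N(t)|+C\qquad\text{for }t\in[T',T].
\]
Therefore $e^{z_N}$ and $f(y_N,z_N)$ are bounded in $L^1(0,T')$. By \eqref{vocN} and Lemma~\ref{lem:bounded}, $z_N-\zeta_N$ is uniformly bounded on $[0,T']$. So $\int_0^{T'}e^{\zeta_N}$ is bounded, which is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The negative results concern rough histories, so they do not conflict with the computations of \cite{CGLW,CKL18}. For single-delay scalar equations, Theorem~\ref{thm:conv} supplies the convergence statement that such computations rely on. The negative results do show that it cannot be extended to the whole phase space $C([-\tau,0])$ for polynomial nonlinearities of degree three or more in the delayed value. Since the focusing takes place in the GK dynamics, replacing $\Pi_N$ by any of the initializations $\cI_N$ does not remove the obstruction.

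Divergence has been proved along subsequences. Indeed, the choice $w=0$ in Theorem~\ref{thm:div}(b) shows that the same generic histories also have subsequences with the correct limit. We have not determined how large the set of bad dimensions can be for a fixed history. Nor have we treated systems or equations with several delays, for which estimates of the GK solution at interior points of $[-\tau,0]$ would be needed.

\end{document}
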